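\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\newcommand{\He}{\mathsf{H}}
\newcommand{\Tr}{\mathsf{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Relative structured backward errors for eigenvalues of port-Hamiltonian
descriptor systems, independent of the element values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider regular port-Hamiltonian pencils $sE-(J-R)$ that are assembled from
integer interconnection matrices and positive element values, such as those of
RLC circuits and damped mass-spring networks. We construct a fixed-precision
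method whose output is, up to a small relative change of each eigenvalue, the
complete finite spectrum of a single port-Hamiltonian system. This system has
the original $J$ and $R$, and its energy differs from the original one by a
small relative amount in every state. The bound is the machine precision times
a polynomial in the dimensions and in the bit length of the interconnection
matrices. It does not depend on the element values, the stability radius, the
index, or the conditioning of the eigenvalues. The method calls the periodic QR
algorithm, which is assumed to terminate after the usual number of sweeps. For
the even pencil of passivity analysis we obtain, under definiteness
assumptions, a weaker result, with an unstructured relative error that grows
polylogarithmically with the range of the element values.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is about the rounding errors in computed eigenvalues of linear
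\emph{port-Hamiltonian (pH) descriptor systems}
\begin{equation}\label{pH}
\begin{array}{rcl}
E\dot x&=&(J-R)x+(G-P)u,\\
y&=&(G+P)^\He x+(S-N)u,
\end{array}
\end{equation}
with state $x(t)\in\mathbb C^n$, energy $\frac12x^\He Ex$, and
\[
E=E^\He\ge0,\qquad
\mathcal V:=\begin{bmatrix}J&G\\-G^\He&N\end{bmatrix}=-\mathcal V^\He,\qquad
\mathcal W:=\begin{bmatrix}R&P\\P^\He&S\end{bmatrix}=\mathcal W^\He\ge0 .
\]
We put $A:=J-R$ and call $sE-A$ a \emph{dissipative Hamiltonian (dH) pencil}.
It is always assumed to be regular. Its finite eigenvalues, the natural
frequencies of the system, then lie in the closed left half plane, and its index
is at most two \cite{MehMW18}. The zeros of \eqref{pH} are the eigenvalues of
another dH pencil, $s\diag(E,0)-(\mathcal V-\mathcal W)$, so they are covered
as well when that pencil is regular.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and the Frobenius norm,
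and $a+M$ for $aI+M$. A square matrix $M$ is \emph{accretive} if
$M+M^\Tr\ge0$ in the real case and $M+M^\He\ge0$ in general. Eigenvalues are
counted with algebraic multiplicity. We use the standard model of binary
floating point arithmetic with machine precision $\epsilon$, without overflow
or underflow \cite{Hig02}. The letter $c$ stands for constants that do not
depend on the system.

\subsection{Port-Hamiltonian systems in element form}\label{sec:element}
A pH model is usually built from an exactly known interconnection and from
physical parameters that are known to some relative accuracy.

\begin{definition}\label{def:element}
A dH pencil is in \emph{element form} if $J$ is an integer matrix and
\[
E=Z_E\diag(e_1,\dots,e_p)Z_E^\Tr,\qquad R=Z_R\diag(r_1,\dots,r_q)Z_R^\Tr,
\]
with $p\ge1$, $q\ge0$, integer matrices $Z_E,Z_R$, and positive \emph{element
values} $e_i,r_i$ that are given to working accuracy.
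\end{definition}

The interconnection is described by the skew-symmetric matrix
\begin{equation}\label{bigJ}
\J:=\begin{bmatrix}J&-Z_E&-Z_R\\Z_E^\Tr&0&0\\Z_R^\Tr&0&0\end{bmatrix}
\quad\text{of order } d:=n+p+q .
\end{equation}
Let $\chi\ge1$ be a known upper bound for its principal minors, and let
$\ell:=\log_2(2d\chi)$. By Hadamard's inequality, $\ell$ can always be taken
polynomial in $d$ and in the bit length of the entries of $\J$. We also fix
$\vartheta\ge2$ such that all element values lie in $[1/\vartheta,\vartheta]$.

For example, nodal analysis of a connected RLC circuit with reduced incidence
matrix $[A_C,A_L,A_R]$ and diagonal matrices $\mathsf C,\mathsf L,\mathsf G$ of
capacitances, inductances and conductances gives
\begin{equation}\label{rlc}
E=\begin{bmatrix}A_C\mathsf CA_C^\Tr&0\\0&\mathsf L\end{bmatrix},\qquad
J=\begin{bmatrix}0&-A_L\\A_L^\Tr&0\end{bmatrix},\qquad
R=\begin{bmatrix}A_R\mathsf GA_R^\Tr&0\\0&0\end{bmatrix}.
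\end{equation}
Up to a symmetric permutation, $\J$ then has two zero diagonal blocks, and its
off-diagonal block is, up to signs, an incidence matrix with unit rows appended.
This block is totally unimodular, so $\chi=1$. Networks of masses, springs and
dampers that move along one axis obey the same equations. Every real dH pencil
with rational entries also has an element form after multiplication by an
integer, as one sees from exact $LDL^\Tr$ factorizations, although $\ell$ may
then be large.

\subsection{Eigenvalue computation}\label{sec:eigen}
Element values often differ by many orders of magnitude, and so do the
eigenvalues. For undamped mass-spring networks, Demmel et al.\ \cite{DemGESVD99}
showed that all frequencies can nevertheless be computed to high relative
accuracy. Their method belongs to a well developed theory for singular values
and Hermitian eigenvalues \cite{DemV92,DopKM09,Drm20}. With damping the problem
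is non-normal, and the eigenvalues can be complex and defective. The accurate
nonsymmetric eigenvalue methods in the survey \cite{DemDHK08} apply to totally
nonnegative and certain sign regular matrices, and they work by reduction to a
symmetric problem.

For quadratic and polynomial eigenvalue problems, different scalings are used
for eigenvalues of different size \cite{GauS09,Per26,ZenS14}. The resulting
backward errors refer to the norms of the coefficient matrices, and each
eigenvalue has its own perturbation. A joint bound for all roots of a scalar
polynomial is proved in \cite{TisV21}, under an unproved assumption on the
grading of the errors in the QZ algorithm.

\subsection{Backward error analysis}\label{sec:backward}
Mehrmann and Van Dooren \cite{MehV21} asked whether a computed spectrum, taken
as a whole, belongs to one nearby pH descriptor system. They studied the even
pencil associated with \eqref{pH} for $E>0$ and $\mathcal W>0$, and restored its
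block structure and the symmetry of $E$ by a congruence. The growth factor in
their bound is at least of the order of $1/\rho(E,A)\ge\|E^{-1}\|$, where
$\rho(E,A)$ is the stability radius. The bound therefore degenerates for stiff
systems and gives no information for singular $E$.

For such systems even a normwise bound with growth factor one would be too
weak. The series circuit with $E=I$,
$J=\bigl[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr]$ and $R=\diag(0,r)$
has an eigenvalue near $-1/r$ for large $r$. The structured perturbation
$R+\epsilon rI$ is normwise negligible, but destroys this eigenvalue once
$r\ge\epsilon^{-1/2}$. We therefore ask two sharper questions, for the pencil
$sE-A$ itself.
\begin{enumerate}
\item Can all eigenvalues be computed so that a single pH system with the
original $J$ and $R$ accounts for them?
\item Can the energy of that system be relatively close to the original energy
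in every state, with a bound that does not involve the element values?
\end{enumerate}
For regular pencils in element form we answer both questions positively, under
the usual assumption on the termination of a QR iteration. By
Theorem~\ref{thm:main}, there is a Hermitian $\tilde E$ such that the computed
numbers $\hat\lambda_i$ and the finite eigenvalues $\tilde\lambda_i$ of
$s\tilde E-(J-R)$ can be matched one-to-one with
\begin{equation}\label{goal}
(1-\delta)E\le\tilde E\le(1+\delta)E,\qquad
|\hat\lambda_i-\tilde\lambda_i|\le\delta|\tilde\lambda_i|\quad\text{for all }i .
\end{equation}
Here $\delta/\epsilon$ is bounded by a polynomial in $d$ and $\ell$, and for
circuits by a polynomial in $d$ alone. We know of no earlier result of this kind
for general RLC circuits or damped mass-spring networks.

The idea is to write a M\"obius transform of the pencil as a product of
well-conditioned factors, one for each octave of frequency. Each factor is the
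response of a purely resistive system. The eigenvalues of the product are found
by the periodic QR algorithm \cite{BojGV92,HenL94}. Dissipativity then allows us
to combine the unrelated errors in the factors into one relative perturbation
of the energy.

Section~\ref{sec:structured} carries out this analysis for an arbitrary regular
dH pencil. Section~\ref{sec:elements} shows how to obtain the factors from the
element values and proves the main theorem. Section~\ref{sec:conseq} treats
forward errors and the even pencil, and Section~\ref{sec:conclusion} collects
what remains open.

\section{Computing eigenvalues with a relative structured backward error}
\label{sec:structured}
Let $sE-A$ be a regular dH pencil and let $E=LL^\He$ with
$L\in\mathbb C^{n\times p}$ of any rank. For $\sigma>0$ we define
\[
\Gamma(\sigma):=\sigma L^\He(\sigma E-A)^{-1}L .
\]
The first lemma is a form of the description of dH pencils by dissipative linear
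relations, see \cite{GerHR21}. The matrix $M$ in it is used only in the analysis.

\begin{lemma}\label{lem:energy}
There are an orthogonal decomposition $\mathbb C^p=\mathcal X\oplus\mathcal X_\infty$,
an accretive matrix $M$ on $\mathcal X$ and a number $c_0\ne0$ such that
\begin{equation}\label{energy}
L^\He(sE-A)^{-1}L=(s+M)^{-1}\oplus0,\qquad
\det\bigl(sL(K\oplus I)L^\He-A\bigr)=c_0\det(sK+M)
\end{equation}
for every matrix $K$ on $\mathcal X$. In particular, the finite eigenvalues of
$sE-A$ are those of $-M$.
\end{lemma}
\begin{proof}
Put $\Gamma:=\Gamma(1)$. For $v\in\mathbb C^p$ and $x=(E-A)^{-1}Lv$ we have
\[
\Re(v^\He\Gamma v)=x^\He(E+R)x\ge\|L^\He x\|^2=\|\Gamma v\|^2 .
\]
An accretive matrix has the same kernel as its adjoint. Hence
$\Gamma=\Gamma_0\oplus0$ with $\Gamma_0$ invertible, and the inequality says that
$M:=\Gamma_0^{-1}-I$ is accretive. Since $sE-A=(E-A)+(s-1)LL^\He$, the first
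expression in \eqref{energy} equals $(I+(s-1)\Gamma)^{-1}\Gamma=(s+M)^{-1}\oplus0$.
The determinant equals
\[
\det(E-A)\det\bigl(I+(s(K\oplus I)-I)\Gamma\bigr)
=\det(E-A)\det(\Gamma_0)\det(sK+M).\qedhere
\]
\end{proof}

For $0\le a\le b$ and $b>0$ we set
\begin{equation}\label{F}
F(a,b):=I-\Bigl(1-\frac ab\Bigr)\Gamma(b)=(a+M)(b+M)^{-1}\oplus I .
\end{equation}
In $\|(a+M)x\|^2=a^2\|x\|^2+2a\Re(x^\He Mx)+\|Mx\|^2$ all terms are nonnegative.
This gives $\|\Gamma(b)\|\le1$, so that $F(a,b)$ is accretive, and it gives
\begin{equation}\label{Fbounds}
\|F(a,b)\|\le1,\qquad \|F(a,b)^{-1}\|\le b/a\quad(a>0).
\end{equation}
It also gives $\|(a+M)^{-1}\|\le\|M^{-1}\|$ for every invertible accretive $M$.
If $b=2^ka$, then
\begin{equation}\label{product}
F(a,b)=F_1F_2\cdots F_k,\qquad
F_j:=F(2^{j-1}a,2^ja)=I-\tfrac12\Gamma(2^ja),
\end{equation}
and every factor has condition number at most $2$.

Principal submatrices and inverses of accretive matrices are accretive. We need
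two more elementary properties.

\begin{lemma}\label{lem:accretive}
Let $T$ be accretive and of order at most $p$.
\begin{enumerate}
\item[\rm(i)] If all eigenvalues of $T$ have modulus at most $r$, then $\|T\|\le2pr$.
\item[\rm(ii)] If $T=\bigl[\begin{smallmatrix}T_1&T_{12}\\0&T_2\end{smallmatrix}\bigr]$
with $T_1$ invertible, then $\|T_1^{-1}T_{12}\|^2\le4\|T_1^{-1}\|\,\|T_2\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the complex Schur form, $T+T^\He\ge0$ gives
$|t_{ij}|^2\le4\,\Re t_{ii}\,\Re t_{jj}\le4r^2$ for $i<j$, which proves (i). For
(ii), a congruence of $T+T^\He$ with $\diag(T_1^{-1},I)$ gives a positive
semidefinite matrix with diagonal blocks $T_1^{-1}+T_1^{-\He}$ and $T_2+T_2^\He$
and off-diagonal block $T_1^{-1}T_{12}$. The squared norm of the latter is at
most the product of the norms of the diagonal blocks.
\end{proof}

\subsection{Bounds for perturbed products}\label{sec:products}
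If an error in the middle of \eqref{product} is simply moved to one end of the
product, it may grow exponentially in $k$. The next lemma avoids this. It splits
each error into two parts, which pass through the factors on the left and on the
right without growth.

\begin{lemma}\label{lem:product}
Let $0\le\sigma_0<\dots<\sigma_k=b$ and $F_j=F(\sigma_{j-1},\sigma_j)$. If
$\|\Delta_j\|\le\eta$ for all $j$ and $6k^2\eta\le1$, then
\[
F_1(I+\Delta_1)\cdots F_k(I+\Delta_k)=(I+X)F(\sigma_0,b)(I+Y),\qquad
(1+\|X\|)(1+\|Y\|)\le1+12k^2\eta .
\]
In particular, the product is similar to $F(\sigma_0,b)(I+\Delta)$ with
$\|\Delta\|\le12k^2\eta$.
\end{lemma}
\begin{proof}
Let $Q_j:=F(\sigma_j,b)$, so that $Q_k=I$ and $Q_{j-1}=F_jQ_j$. Fix $j\ge1$ and
write $\sigma_j=tb+(1-t)\sigma_{j-1}$ with $0<t\le1$. Since $F(a,b)$ is affine
in $a$, we have $Q_j=tI+(1-t)F_jQ_j$. Thus the matrices
\[
\Phi:=(1-t)F_j,\qquad\Psi:=tQ_j^{-1}
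\]
satisfy $\Phi+\Psi=I$. By \eqref{Fbounds}, $\|\Phi\|\le1$ and
$\|\Psi\|\le tb/\sigma_j\le1$.

Let $\|Z\|<1$ and $V:=(I+Z\Phi)^{-1}Z$. Then
\[
I+Z=(I+Z\Phi)(I+V\Psi),\quad F_j(I+Z\Phi)=(I+\Phi Z)F_j,\quad
(I+V\Psi)Q_j=Q_j(I+\Psi V),
\]
and consequently
\begin{equation}\label{key}
F_j(I+Z)Q_j=(I+\Phi Z)\,Q_{j-1}\,(I+\Psi V).
\end{equation}
We now write the product of the last $k-j$ perturbed factors as
$(I+X_j)Q_j(I+Y_j)$, starting from $X_k=Y_k=0$. With $I+Z=(I+\Delta_j)(I+X_j)$,
identity \eqref{key} yields
\[
X_{j-1}=\Phi Z,\qquad I+Y_{j-1}=(I+\Psi V)(I+Y_j).
\]
By induction, all matrices $Z$ and $X_j$ have norm at most
$(1+\eta)^k-1\le2k\eta\le\frac13$, and all $V$ have norm at most $4k\eta$. Hence
$(1+\|X_0\|)(1+\|Y_0\|)\le e^{6k^2\eta}\le1+12k^2\eta$. The last assertion holds
with $I+\Delta=(I+Y_0)(I+X_0)$.
\end{proof}

\subsection{Separation of scales}\label{sec:scales}
A single product over the whole spectrum would have a length that depends on the
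element values. We therefore skip the octaves that are far from all eigenvalues.

\begin{definition}\label{def:windows}
Let $g:=32p$. A \emph{system of windows} is a nonempty finite family of disjoint
intervals $[a,b]$, whose end points are powers of two with $b\ge16a$, such that
every finite nonzero eigenvalue $\lambda$ of $sE-A$ satisfies
$ga\le|\lambda|\le b/g$ for one of them.
\end{definition}

The eigenvalues in a window are decoupled from the others by a multiplicative
version of the classical Riccati argument for invariant subspaces
\cite[Ch.~V]{SteS90}.

\begin{lemma}\label{lem:split}
Let $T=\bigl[\begin{smallmatrix}T_1&T_{12}\\0&T_2\end{smallmatrix}\bigr]$ be
accretive with $\|T_1^{-1}\|\,\|T_2\|\le\frac14$, and let
$\|\Delta\|\le\theta\le\frac1{10}$. Then $T(I+\Delta)$ is similar to a block
triangular matrix with diagonal blocks $T_1(I+\Delta_1)$ and $T_2(I+\Delta_2)$,
where $\|\Delta_1\|,\|\Delta_2\|\le6\theta$.
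\end{lemma}
\begin{proof}
By Lemma~\ref{lem:accretive}, $\|T_1^{-1}T_{12}\|\le1$. Therefore
\[
T(I+\Delta)=\begin{bmatrix}T_1&0\\0&T_2\end{bmatrix}
\begin{bmatrix}I+D_1&D_2\\\Delta_{21}&I+\Delta_{22}\end{bmatrix},\qquad
\|D_1\|\le2\theta,\quad\|D_2\|\le1+2\theta .
\]
For $\|V\|\le4\theta$ put $X:=T_2VT_1^{-1}$, so that $\|X\|\le\theta$ and
$\|D_1+D_2X\|\le3.2\,\theta$. The continuous map
\[
V\mapsto\bigl(\Delta_{21}+(I+\Delta_{22})X\bigr)(I+D_1+D_2X)^{-1}
\]
has values of norm at most $2.1\,\theta/0.68\le4\theta$. By Brouwer's theorem it
has a fixed point $V$. For this $V$, the similarity with
$\bigl[\begin{smallmatrix}I&0\\X&I\end{smallmatrix}\bigr]$ annihilates the $(2,1)$
block. It leaves the diagonal blocks $T_1(I+D_1+D_2X)$ and
$T_2(I+\Delta_{22}-VD_2)$, and $\|\Delta_{22}-VD_2\|\le5.8\,\theta$.
\end{proof}

We fix a Schur form of $M$ in which the eigenvalues are ordered by decreasing
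modulus. A window $[a,b]$ divides it into three diagonal blocks $M_h,M_m,M_l$,
possibly empty. Their eigenvalues have modulus at least $gb$, between $ga$ and
$b/g$, and at most $a/g$, respectively.

\begin{lemma}\label{lem:window}
Let $[a,b]$ be a window with $b=2^ka$ and factors \eqref{product}. Let
$\|\tilde F_j-F_j\|\le\eta$ with $k^2\eta\le10^{-4}$. For each eigenvalue $\mu$ of
$\tilde F_1\cdots\tilde F_k$ with $2a/b<|\mu|<\frac12$ form
\begin{equation}\label{moebius}
\lambda=\frac{a-b\mu}{1-\mu}.
\end{equation}
These numbers are exactly the eigenvalues of $-M_m(I+\Delta)$ for some $\Delta$
with $\|\Delta\|\le1728k^2\eta$. The number of eigenvalues with $|\mu|\le2a/b$
is the order of $M_l$.
\end{lemma}
\begin{proof}
Let $\Pi:=F(a,b)$. Since $\|F_j^{-1}\|\le2$, Lemma~\ref{lem:product} shows that
the product is similar to $\Pi(I+\Delta_0)$ with $\|\Delta_0\|\le24k^2\eta$.

Let $M_t$ be the trailing block of $M$ that contains $M_m$ and $M_l$.
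Lemma~\ref{lem:accretive}(i) gives
\[
\|M_h^{-1}\|\le\frac1{16b},\qquad\|M_t\|\le\frac b{16},\qquad
\|M_m^{-1}\|\le\frac1{16a},\qquad\|M_l\|\le\frac a{16}.
\]
The accretive matrix $\Pi$ is block upper triangular with corresponding blocks
$\Pi_h,\Pi_t,\Pi_m,\Pi_l$, where we include $\mathcal X_\infty$ in $\Pi_h$. From
\eqref{F}, from $(b+M)(a+M)^{-1}=I+(b-a)(a+M)^{-1}$ and from $b\ge16a$ we obtain
\[
\|\Pi_h^{-1}\|\le\frac{17}{16},\qquad\|\Pi_m\|\le\|\Pi_t\|\le\frac18,\qquad
\|\Pi_m^{-1}\|\le\frac b{8a},\qquad\|\Pi_l\|\le\frac{17a}{16b}.
\]
So Lemma~\ref{lem:split} applies first to $\Pi$ and then to $\Pi_t$. The spectrum
of the product is thus the union of the spectra of $\Pi_h(I+\Delta_h)$,
$\tilde\Pi:=\Pi_m(I+\Delta_m)$ and $\Pi_l(I+\Delta_l)$, with perturbations of norm
at most $\theta:=864k^2\eta\le\frac1{10}$. The eigenvalues of these three
matrices satisfy
\[
|\mu|>\frac34,\qquad\frac{4a}b<|\mu|<\frac14,\qquad|\mu|<\frac{3a}{2b},
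\]
respectively. This proves the last assertion and shows that the selected $\mu$
are the eigenvalues of $\tilde\Pi$.

The numbers $-\lambda$ are the eigenvalues of $(b\tilde\Pi-a)(I-\tilde\Pi)^{-1}$.
With $U:=(b-a)(b+M_m)^{-1}$ we have $b\Pi_m-a=UM_m$ and $I-\Pi_m=U$. Hence
\[
b\tilde\Pi-a=UM_m(I+\Delta'),\qquad I-\tilde\Pi=U(I-\Delta''),
\]
where
\[
\Delta'=\frac b{b-a}(I+aM_m^{-1})\Delta_m,\qquad
\Delta''=\frac1{b-a}(a+M_m)\Delta_m .
\]
Their norms are at most $\frac{17}{15}\theta$ and $\frac2{15}\theta$. The matrix
in question is therefore similar to $M_m(I+\Delta)$ with
$I+\Delta=(I+\Delta')(I-\Delta'')^{-1}$ and $\|\Delta\|\le2\theta$.
\end{proof}

\subsection{Restoring the Hermitian structure}\label{sec:hermitian}
By \eqref{energy}, a factor $I+\Delta$ next to $M$ is a relative perturbation of
$E$, but in general not a Hermitian one. A polar decomposition, as used in
\cite{MehV21}, would restore the symmetry at the price of changing $J$ and $R$.
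We use a triangular correction in a Schur basis instead. It changes each
eigenvalue by a small relative amount, however ill-conditioned that eigenvalue is.

\begin{lemma}\label{lem:hermitian}
Let $\|\Delta\|_F\le\omega\le\frac1{10}$ and let $\nu_i$ be the eigenvalues of
$M(I+\Delta)$. Then there is a Hermitian $H$ with $\|H\|\le3\omega$ such that
$M(I+H)$ has the eigenvalues $\nu_i(1+\delta_i)$ with $|\delta_i|\le2\omega$. If
$M$ and $\Delta$ are real, then $H$ can be chosen real.
\end{lemma}
\begin{proof}
After a unitary or real orthogonal similarity, $T:=M(I+\Delta)$ is in complex or
real Schur form. To each diagonal block $T_{ii}$ we assign a matrix $\Omega_i$
that commutes with it. In the complex case $\Omega_i$ is the imaginary unit, and
for a real $1\times1$ block $\Omega_i=0$. A real $2\times2$ block with nonreal
eigenvalues can be written as $xI+y\Omega_i$, where
$\Omega_i=\bigl[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr]+\Xi$ and $\Xi$
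is symmetric and traceless with $\|\Xi\|<1$.

Consider the real vector space of block upper triangular matrices $V$ whose
diagonal blocks are real multiples of the $\Omega_i$. The map $V\mapsto V-V^\He$
takes it bijectively onto the skew-Hermitian, respectively real skew-symmetric,
matrices. A comparison block by block gives $\sqrt2\|V\|_F\le\|V-V^\He\|_F$. The
matrix $H:=(I+\Delta)(I+V)-I$ is Hermitian if and only if
\[
V-V^\He=Z^\He-Z,\qquad Z:=\Delta(I+V).
\]
This is a fixed point equation for $V$ with Lipschitz constant at most
$\sqrt2\,\omega<1$. Its solution satisfies
$\|V\|_F\le\sqrt2\,\omega/(1-\sqrt2\,\omega)\le1.7\,\omega$, so that
$\|H\|\le3\omega$. Finally, $M(I+H)=T(I+V)$ is block triangular with diagonal
blocks $T_{ii}(I+V_{ii})$. The two factors commute, so the $\delta_i$ are
eigenvalues of the blocks $V_{ii}$.
\end{proof}

\subsection{The complete procedure}\label{sec:complete}
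Given a system of windows, we proceed as follows.
\begin{enumerate}
\item For each window, compute the factors $F_j$ in \eqref{product}.
\item Compute the eigenvalues $\mu$ of their product by the periodic QR algorithm.
\item Return the numbers \eqref{moebius} for all $\mu$ with $2a/b<|\mu|<\frac12$.
For the lowest window, also return one zero for each $\mu$ with $|\mu|\le2a/b$.
\item Replace any positive real part in the output by zero.
\end{enumerate}

\begin{theorem}\label{thm:abstract}
Let $sE-A$ be a regular dH pencil, and let no window have more than $k$ factors.
Suppose that for each window the numbers $\mu$ found in Step~2 are the exact
eigenvalues of a product of matrices $\tilde F_j$ with $\|\tilde F_j-F_j\|\le\eta$,
where $\eta\ge\epsilon$ and
\[
\delta:=10^4\sqrt p\,k^2\eta\le\tfrac12 .
\]
Then there is a Hermitian $\tilde E$ such that $s\tilde E-A$ is a regular dH
pencil and the output satisfies \eqref{goal}. If $L$, $A$ and all $\tilde F_j$
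are real, then $\tilde E$ can be chosen real.
\end{theorem}
\begin{proof}
The diagonal blocks of the ordered Schur form of $M$ are the middle blocks $M_m$
of the windows and a block for the eigenvalue zero. Let $\Delta$ be block
diagonal, with the perturbations from Lemma~\ref{lem:window} and a zero block in
the corresponding positions. Then $M(I+\Delta)$ is block triangular. Hence the
numbers $\lambda_i'$ that an exact evaluation of Step~3 would return are the
eigenvalues of $-M(I+\Delta)$. Moreover,
\[
\|\Delta\|_F\le\omega:=1728\sqrt p\,k^2\eta\le\delta/5 .
\]
Take $H$ from Lemma~\ref{lem:hermitian} and put
\[
\tilde E:=L\bigl((I+H)^{-1}\oplus I\bigr)L^\He .
\]
Since $\|(I+H)^{-1}-I\|\le3\omega/(1-3\omega)\le\delta$, the first part of
\eqref{goal} holds. By \eqref{energy}, the pencil $s\tilde E-A$ is regular, and
its finite eigenvalues $\tilde\lambda_i$ are those of $-M(I+H)$. Thus
\[
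|\lambda_i'-\tilde\lambda_i|\le\frac{2\omega}{1-2\omega}|\tilde\lambda_i|
\le\frac\delta2|\tilde\lambda_i| .
\]
The margins in the proof of Lemma~\ref{lem:window} show that rounding does not
affect the selection in Step~3. Evaluating \eqref{moebius} adds a relative error
of a few units of $\epsilon\le10^{-4}\delta$. Step~4 is the projection onto a
convex set that contains $\tilde\lambda_i$, so it does not increase the distance.
For real data, all constructions can be carried out over the reals, starting from
an ordered real Schur form.
\end{proof}

\section{Computing the factors and windows from the element values}
\label{sec:elements}
Now let the pencil be in element form, and take $L=Z_E\diag(e_i)^{1/2}$. We have
to compute $\Gamma(\sigma)$ with a small absolute error, although $\sigma E-A$ may
be arbitrarily ill-conditioned, and we have to find short windows. For the first
task we follow an idea that Vavasis \cite{Vav94} used for equilibrium systems,
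namely to choose a basis greedily according to the weights. For the second we use
tropical roots, in the spirit of \cite{GauS09}.

With $\J$ from \eqref{bigJ} we associate the weights
\[
W(s)=\diag(w_1,\dots,w_d):=\diag\Bigl(0_n,\frac1{se_1},\dots,\frac1{se_p},
\frac1{r_1},\dots,\frac1{r_q}\Bigr),\qquad s\ne0 .
\]
Eliminating the last $p+q$ variables from $W(s)-\J$ gives the Schur complement
$sE-A$. Hence $W(s)-\J$ is singular exactly when $s$ is an eigenvalue. The formula
for the block inverse shows that $I-\Gamma(\sigma)$ is the middle diagonal block of
$W^{1/2}(W-\J)^{-1}W^{1/2}$ at $s=\sigma$. Since the kernel of $W(s)$ does not
depend on $s$, regularity implies that
\begin{equation}\label{regular}
Wx=0\ \text{ and }\ \J x=0\quad\Longrightarrow\quad x=0 .
\end{equation}

\subsection{Exchange of variables}\label{sec:exchange}
Let $\J[\alpha]$ be the principal submatrix on an index set $\alpha$, with
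$\det\J[\emptyset]=1$. We call $\alpha$ \emph{feasible} if $\det\J[\alpha]\ne0$, in
which case $1\le\det\J[\alpha]\le\chi$. The \emph{principal pivot transform}
$\J^\alpha$ is then defined by
\[
y=\J x\iff(x_\alpha,y_{\alpha^c})=\J^\alpha\,(y_\alpha,x_{\alpha^c}),
\]
where all components keep their positions. It is skew-symmetric because
$x^\Tr y=0$. With $\sd$ denoting the symmetric difference, Tucker's formula, see
\cite{Tsa00}, states that
\begin{equation}\label{tucker}
\det\J^\alpha[\beta]=\det\J[\alpha\sd\beta]\,/\det\J[\alpha]
\quad\text{for every index set }\beta .
\end{equation}
For $\beta=\{i,j\}$ the left side is $(\J^\alpha_{ij})^2$. So the entries of
$\J^\alpha$ are fractions with numerator and denominator at most $\sqrt\chi$ in
modulus. We compute them exactly, and for $\chi=1$ they are just $0$ and $\pm1$.
If $\J^\alpha_{ij}\ne0$, then the \emph{exchange} $\alpha\to\alpha\sd\{i,j\}$ is a
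$2\times2$ pivot step and takes $O(d^2)$ operations.

A feasible set is \emph{admissible} if it contains the indices $1,\dots,n$ of the
zero weights. For such a set let
\[
t_i:=\begin{cases}w_i^{1/2},&i\in\alpha,\\w_i^{-1/2},&i\notin\alpha,\end{cases}
\qquad T:=\diag(t_i),\qquad K_\alpha(s):=T\J^\alpha T,
\]
with the same value of $s^{1/2}$ in all entries. Let $P_\alpha$ be the coordinate
projector onto $\alpha$. Suppose that $(W-\J)x=W^{1/2}v$ and put $z=W^{1/2}x$.
Then $y=\J x=W^{1/2}(z-v)$, so that
\[
(y_\alpha,x_{\alpha^c})=T(z-P_\alpha v),\qquad
T\,(x_\alpha,y_{\alpha^c})=z-(I-P_\alpha)v .
\]
The definition of $\J^\alpha$ now gives
\begin{equation}\label{scaled}
(I-K_\alpha)(z-P_\alpha v)=(I-2P_\alpha)v .
\end{equation}

All choices of index sets are made with the element values replaced by powers of
two that differ from them by a factor of at most $2$. The comparisons below are
then exact. We mark the resulting quantities by a bar, and note that
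$t_it_j\le2\bar t_i\bar t_j$ for $s=\sigma>0$. We put
\[
\varphi_\alpha(\sigma):=\prod_{i\notin\alpha}\bar w_i(\sigma),\qquad
\varphi(\sigma):=\max_{\alpha\text{ feasible}}\varphi_\alpha(\sigma).
\]
For admissible $\alpha$ and arbitrary $\beta$ we have
\begin{equation}\label{ratio}
\varphi_{\alpha\sd\beta}=\varphi_\alpha\prod_{i\in\beta}\bar t_i^{\,2}.
\end{equation}
The maximum is found by Bouchet's greedy algorithm \cite{Bou87}. We include the
proof because some weights are zero.

\begin{lemma}\label{lem:greedy}
For given $\sigma>0$, at most $d$ exchanges produce an admissible $\alpha$ with
$\varphi_\alpha(\sigma)=\varphi(\sigma)$. The result depends on the weights only
through the signs of the numbers $\log\bar w_i$ and the order of their moduli.
\end{lemma}
\begin{proof}
Order the indices by decreasing $|\log\bar w_i|$, with the zero weights first and
ties broken by index. Call $i$ \emph{good} if $i\in\alpha$ and $\bar w_i\le1$, or
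if $i\notin\alpha$ and $\bar w_i\ge1$. Start with $\alpha=\emptyset$ and go through
the indices in order. If $i$ is not good and $\J^\alpha_{ij}\ne0$ for some later
$j$, exchange $\{i,j\}$. If there is no such $j$, then row $i$ vanishes in all
later columns, and the subsequent pivots do not change this row. At the end,
therefore, the earlier index of every nonzero entry of $\J^\alpha$ is good.

Suppose that $w_i=0$ and $i\notin\alpha$. Then column $i$ of $\J^\alpha$ is
supported on earlier good indices, which have zero weight and belong to $\alpha$.
Taking the $i$th unit vector for $(y_\alpha,x_{\alpha^c})$ gives $x\ne0$ with
$Wx=0$ and $y=0$, contrary to \eqref{regular}. So $\alpha$ is admissible.

If $\J^\alpha_{ij}\ne0$ and $i$ is the earlier index, then either $\bar t_i=0$ or
$\bar t_i=\exp(-\frac12|\log\bar w_i|)\le1/\bar t_j$. In both cases
$\bar t_i\bar t_j\le1$. If $\alpha\sd\beta$ is feasible, then by \eqref{tucker}
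there is a permutation $\pi$ of $\beta$ with $\J^\alpha_{i\pi(i)}\ne0$ for all
$i\in\beta$. Hence
$\prod_{i\in\beta}\bar t_i^{\,2}=\prod_{i\in\beta}\bar t_i\bar t_{\pi(i)}\le1$,
and \eqref{ratio} shows that $\alpha$ is optimal.
\end{proof}

\begin{lemma}\label{lem:resolvent}
Let $\sigma$ be a power of two and let $d^4\epsilon$ be smaller than a suitable
constant. Then $\Gamma(\sigma)$ can be computed with an error of norm at most
$cd^4\epsilon$, using at most $d+\log_2\chi$ exchanges and $O(d^3)$ floating point
operations.
\end{lemma}
\begin{proof}
Start with the set from Lemma~\ref{lem:greedy}. As in strong rank-revealing
factorizations \cite{GuE96}, exchange a pair $\{i,j\}$ as long as there is one with
$(\J^\alpha_{ij}\bar t_i\bar t_j)^2>2$. Such a pair contains no zero weight, so
$\alpha$ stays admissible. By \eqref{tucker} and \eqref{ratio}, each exchange more
than doubles $\varphi_\alpha\det\J[\alpha]$. This quantity is at least $\varphi$ at
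the start and never exceeds $\chi\varphi$. After at most $\log_2\chi$ exchanges,
all entries of $K_\alpha(\sigma)$ therefore have modulus at most $2\sqrt2$.

Since $K_\alpha(\sigma)$ is real and skew-symmetric, we have
$\|(I-K_\alpha)^{-1}\|\le1$ and $\|I-K_\alpha\|_F\le3d$. The entries of $K_\alpha$
are formed by products, quotients and square roots, so they carry relative errors
of at most $c\epsilon$. Inversion by Householder QR yields each column with a
backward error of at most $cd^2\epsilon\|I-K_\alpha\|_F$ \cite[Ch.~19]{Hig02}. It
thus yields the inverse with an error of at most $cd^4\epsilon$. By \eqref{scaled},
\[
W^{1/2}(W-\J)^{-1}W^{1/2}=P_\alpha+(I-K_\alpha)^{-1}(I-2P_\alpha),
\]
and $I-\Gamma(\sigma)$ is a diagonal block of this matrix.
\end{proof}

\subsection{Locating the eigenvalues}\label{sec:locating}
Each nonzero $\varphi_\alpha$ is a multiple of $\sigma^{-\nu}$ with
$\nu\in\{0,\dots,p\}$. So $\log\varphi$ is a convex piecewise linear function of
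$\log\sigma$, whose slope changes at no more than $p$ values of $\sigma$. We call
these values \emph{breakpoints}, and we put
\begin{equation}\label{kstar}
k_*:=\min\{p\ell,\ \ell+\log_2\vartheta\}.
\end{equation}

\begin{lemma}\label{lem:locate}
The modulus of every finite nonzero eigenvalue is within a factor
$\gamma:=16d^2\chi$ of a breakpoint. A system of windows with $O(k_*)$ factors in
total can be found with $O(k_*)$ applications of Lemma~\ref{lem:greedy}.
\end{lemma}
\begin{proof}
Let $\sigma=|s|>0$, suppose that $[\sigma/\gamma,\sigma\gamma]$ contains no
breakpoint, and let $\alpha$ be optimal at $\sigma$. On this interval
$\log\varphi$ is affine in $\log\sigma$, and $\log\varphi_\alpha$ is an affine
minorant that touches it in the interior. So $\alpha$ is optimal on the whole
interval. By \eqref{tucker} and \eqref{ratio}, $\bar t_i\bar t_j\le1$ holds there
whenever $\J^\alpha_{ij}\ne0$.

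Each entry of $K_\alpha(s)$ is a real multiple of $s^m$ with
$m\in\{0,\pm\frac12,\pm1\}$. The entries with $m=0$ form a real skew-symmetric
matrix. For the other nonzero entries, the bound at the end points gives
$\bar t_i\bar t_j\le\gamma^{-1/2}$ at $\sigma$, so their modulus is at most
$2\sqrt{\chi/\gamma}=1/(2d)$. Hence $I-K_\alpha(s)$ has a positive definite
Hermitian part and is invertible. If $(W(s)-\J)x=0$, then \eqref{scaled} with
$v=0$ gives $Wx=0$, and $x=0$ by \eqref{regular}. So $s$ is not an eigenvalue.

The set found in Lemma~\ref{lem:greedy} can change only at an isolated solution
of an equation $\bar w_i(\sigma)=\bar w_j(\sigma)^{\pm1}$. These solutions are
powers of $\sqrt2$ in $[(2\vartheta)^{-2},(2\vartheta)^2]$, and there are
$O(\min\{d^2,\log\vartheta\})$ of them. The slopes between them are monotone.
Bisection on the sorted list therefore finds all breakpoints with
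$O(\min\{p\log d,\log\vartheta\})$ evaluations.

Around each breakpoint $\tau$, or around $\tau=1$ if there is none, take the
interval $[\tau/(\gamma g),\tau\gamma g]$. Round its end points outwards to powers
of two, and merge intervals that intersect. This gives a system of windows. Each
of the at most $p$ initial intervals covers $O(\ell)$ octaves, and all of them lie
in a range of $O(\ell+\log\vartheta)$ octaves.
\end{proof}

\subsection{The backward error bound}\label{sec:main}
The complex periodic QR algorithm \cite{BojGV92,HenL94} reduces all factors of a
product to triangular form by unitary transformations, without forming the
product. We make the customary assumption on its termination.
\begin{itemize}
\item[(Q)] Each call of the periodic QR algorithm terminates after $O(p)$ sweeps.
\end{itemize}
Each factor then undergoes $O(p^2)$ plane rotations. By the standard analysis of
such transformations \cite[Ch.~19]{Hig02}, the computed periodic Schur form is
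exact for factors with relative perturbations of norm at most $cp^3\epsilon$. The
cost is $O(p^3)$ per factor. The rounding errors made in multiplying the diagonal
entries can be attributed to those entries. We arrive at the main result.

\begin{theorem}\label{thm:main}
Let $sE-(J-R)$ be a regular dH pencil in element form, and assume {\rm(Q)}. Apply
the procedure of Section~\ref{sec:complete}, with factors and windows computed as
in Lemmas~\ref{lem:resolvent} and~\ref{lem:locate}. There is a constant $c$ such
that the following holds whenever
\[
\delta:=c\,k_*^2\,d^{9/2}\,\epsilon\le\tfrac12 .
\]
There is a Hermitian $\tilde E$ with
\[
(1-\delta)E\le\tilde E\le(1+\delta)E
\]
such that $s\tilde E-(J-R)$ is a regular dH pencil, and its finite eigenvalues
$\tilde\lambda_i$ can be matched one-to-one with the computed numbers
$\hat\lambda_i$ so that $|\hat\lambda_i-\tilde\lambda_i|\le\delta|\tilde\lambda_i|$.
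All $\hat\lambda_i$ lie in the closed left half plane, and the algebraic
multiplicities of $0$ and $\infty$ for $sE-(J-R)$ are obtained exactly.

The procedure takes $O(k_*d^3)$ floating point operations, and
$O(k_*d^2(d+\ell))$ exact operations on exponents and on integers of $O(\ell)$
bits. Since $k_*\le p\ell$, the error and the operation count have bounds that do
not depend on the element values.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:locate}, there are $O(k_*)$ factors in total. By
Lemma~\ref{lem:resolvent} and the preceding discussion, the hypothesis of
Theorem~\ref{thm:abstract} holds with $\eta=cd^4\epsilon$, and that theorem gives
the error bounds. Its proof shows that the number of outputs is the order of $M$,
and that the number of zeros among them is the multiplicity of the eigenvalue zero
of $M$. The operation count follows from the two lemmas and (Q).
\end{proof}

For circuits and mass-spring-damper networks we have $\ell=\log_2(2d)$. The cost is
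then $O(d^3\log(d\vartheta))$, and it never exceeds $O(d^4\log d)$.

\begin{remark}{\rm
The relative change of the eigenvalues in \eqref{goal} is needed when $J$ and $R$
are kept fixed. For $E=R=I$ and
$J=\bigl[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr]$ the eigenvalues
satisfy $|\Im\lambda|=|\Re\lambda|$. For every $\tilde E>0$ they have the form
$x^\He Ax/x^\He\tilde Ex$ and satisfy $|\Im\lambda|\le|\Re\lambda|$. One rounding
error in the output can therefore exclude every $\tilde E$.}
\end{remark}

\begin{remark}{\rm
Assumption (Q) can be traded for a longer word in Step~2. The computed factors have
inverses of norm at most $3$. A backward error of norm $3^{-k}\eta$ in the
explicitly formed product is thus an error of at most $\eta$ in its last factor.
Any eigenvalue method with a proven backward error can then be used, for instance
the randomized method of \cite{BanGKS23}. The required precision is still bounded
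independently of the element values.}
\end{remark}

\section{Forward errors and the even pencil}\label{sec:conseq}
\subsection{Relative accuracy of the eigenvalues}
A relative Bauer--Fike argument, as in \cite{EisI98}, compares the
$\tilde\lambda_i$, and hence the computed numbers, with the exact eigenvalues.

\begin{corollary}\label{cor:forward}
In Theorem~\ref{thm:main}, suppose that the finite nonzero eigenvalues $\lambda_i$
of $sE-A$ are simple. Let $\kappa_i$ be the norm of the spectral projector of $-M$
for $\lambda_i$. Then the nonzero $\tilde\lambda_j$ lie in the union of the discs
\[
|z-\lambda_i|\le p\,\kappa_i\,\delta\,|\lambda_i|,
\]
and a connected component that consists of $m$ discs contains $m$ of them.
Moreover,
\[
\kappa_i\le\prod_{j\ne i}\frac{|\lambda_i+\bar\lambda_j|}{|\lambda_i-\lambda_j|}.
\]
\end{corollary}
\begin{proof}
Take $H$ from the proof of Theorem~\ref{thm:abstract}, so that $\|H\|\le\delta$.
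For $0\le t\le1$, the matrix $M(I+tH)$ is similar to the accretive matrix
$(I+tH)^{1/2}M(I+tH)^{1/2}$. Its eigenvalue zero is therefore semisimple and has
constant multiplicity. A nonzero eigenvalue $z$ of $-M(I+tH)$ that differs from all
$\lambda_i$ satisfies
\[
1\le\delta\,\|(z+M)^{-1}M\|\le\delta\sum_i\frac{\kappa_i|\lambda_i|}{|z-\lambda_i|},
\]
so it lies in one of the discs. The count follows by continuity in $t$.

The eigenspaces of $M$ for eigenvalues on the imaginary axis split off
orthogonally. Such eigenvalues have $\kappa_i=1$ and contribute factors equal to
one. On the remaining space the projector is $B(-M)/B(\lambda_i)$, where $B(z)$ is
the product of $(z-\lambda_j)/(z+\bar\lambda_j)$ over the remaining $j\ne i$. Each
factor of $B(-M)$ is a contraction, because
$\|(M+\lambda)x\|^2-\|(M-\bar\lambda)x\|^2=4\,\Re\lambda\,\Re(x^\He Mx)\le0$ for
$\Re\lambda<0$.
\end{proof}

Only relative gaps enter this bound. For circuits, the factor $\kappa_i$ is also
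inherent in the data. In \eqref{rlc} the pencil $\Sigma(sE-A)$ with
$\Sigma=\diag(I,-I)$ is symmetric, and $\Sigma L=L\Sigma'$ for a diagonal matrix
$\Sigma'$ of signs. Let $x$ be an eigenvector for $\lambda_i$ and $z=L^\Tr x$. The
residue of the first expression in \eqref{energy} at $\lambda_i$ is
$zz^\Tr\Sigma'/(z^\Tr\Sigma'z)$, so $\kappa_i=\|z\|^2/|z^\Tr\Sigma'z|$. Replacing
each $e_j$ by $e_j(1+h_j)$ changes $\lambda_i$, to first order, by the relative
amount
\[
-\sum_jh_j\Sigma'_{jj}z_j^2\Big/(z^\Tr\Sigma'z).
\]
For suitable signs $h_j=\pm\epsilon$, its modulus is at least $\kappa_i\epsilon/2$.
To first order and up to a polynomial in $d$, the error in each computed eigenvalue
is thus no larger than the effect that rounding the capacitances and inductances can
have on it.

\subsection{The even pencil}
With $B=G-P$ and $C=(G+P)^\He$, the pencil studied in \cite{MehV21} is
\[
s\mathcal E-\mathcal A:=
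s\begin{bmatrix}0&E&0\\-E&0&0\\0&0&0\end{bmatrix}-
\begin{bmatrix}0&A&B\\A^\He&0&C^\He\\B^\He&C&2S\end{bmatrix}.
\]
It is not a dH pencil, and we obtain less for it. Negate its first block column and
its last two block rows, and interchange the first two block columns. The result is
$s\diag(E,-E,0)-(J_2-R_2)$ with
\[
J_2=\begin{bmatrix}J&0&G\\0&-J&-G\\-G^\He&G^\He&0\end{bmatrix},\qquad
R_2=\begin{bmatrix}R&0&P\\0&R&P\\P^\He&P^\He&2S\end{bmatrix}.
\]
The matrix $R_2$ is the sum of two embedded copies of $\mathcal W$. An element form
of $s\diag(E,0)-(\mathcal V-\mathcal W)$ therefore gives one of the dH pencil
\begin{equation}\label{doubled}
s\diag(E,E,0)-(J_2-R_2).
\end{equation}
In the next theorem, $d$, $\ell$, $\Gamma$ and $M$ refer to \eqref{doubled}.

\begin{theorem}\label{thm:even}
Let $s\diag(E,0)-(\mathcal V-\mathcal W)$ be in element form with $n$ storage
elements, let $E=LL^\Tr>0$ and $\mathcal W>0$, and assume {\rm(Q)}. Put
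$k=\ell+\log_2\vartheta$ and suppose that $\delta:=ck^2d^4\epsilon\le\frac12$, for
a suitable constant $c$. With $O(kd^3)$ floating point operations, and exact
operations as in Theorem~\ref{thm:main} with $k$ in place of $k_*$, one can compute
$2n$ numbers that are exactly the finite eigenvalues of
\[
s(\mathcal E+L_2\Delta L_2^\Tr)-\mathcal A,\qquad
L_2:=\begin{bmatrix}L&0\\0&L\\0&0\end{bmatrix},\qquad\|\Delta\|\le\delta .
\]
The matrix $\Delta$ need not be skew-Hermitian.
\end{theorem}
\begin{proof}
Since $E>0$ and $R_2>0$, the pencil \eqref{doubled} has $2n$ finite nonzero
eigenvalues. So $\mathcal X_\infty=\{0\}$ and $M$ is invertible. Let $[a,b]$ be the
convex hull of the windows from Lemma~\ref{lem:locate}. Then $b=2^ma$ with
$m=O(k)$, and Lemma~\ref{lem:accretive} gives $\|M\|\le b/16$ and
$\|M^{-1}\|\le1/(16a)$. With $\Sigma=\diag(I_n,-I_n)$ and
$D:=\Gamma(b)^{-1}=I+M/b$ we have
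\[
\Sigma M/b=(\Sigma D)\,F(0,a)\,F_1\cdots F_m .
\]
All factors and their inverses have norm at most $2$, and Lemma~\ref{lem:resolvent}
provides them with errors $O(d^4\epsilon)$. We apply the periodic QR algorithm and
return $-b\mu$ for each computed eigenvalue $\mu$.

By Lemma~\ref{lem:product} with $\sigma_0=0$, the $\mu$ are the eigenvalues of
\[
\Sigma(I+\Delta_0)D(I+X)F(0,b)(I+Y)=\Sigma(I+X')(M/b)(I+Y),
\]
where $I+X'=(I+\Delta_0)(I+DXD^{-1})$ and $\|X'\|,\|Y\|=O(k^2d^4\epsilon)$. The
returned numbers are thus the zeros of $\det(sK+M)$ with
$K=(I+X')^{-1}\Sigma(I+Y)^{-1}$. By \eqref{energy}, they are the finite eigenvalues
of $sL_2KL_2^\Tr-(J_2-R_2)$. Undoing the sign changes and the interchange gives the
assertion, with $\|\Delta\|=\|K-\Sigma\|$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
For a regular dH pencil in element form, and under assumption (Q), the whole finite
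spectrum can be computed in working precision so that, up to small relative changes,
it belongs to one pH system with the original interconnection and dissipation. The
energy of that system is relatively close to the original energy, and the bound is
uniform over all element values. Singular $E$, index two, undamped modes and
defective eigenvalues need no special treatment. This carries the accuracy known for
undamped networks over to damped ones, to the extent that the data determine the
eigenvalues.

Several points remain open. The matrix $\tilde E$ may couple different storage
elements, and it may be complex when the complex periodic QR algorithm is used. The
error in the real part of an eigenvalue is controlled relative to $|\lambda|$ and not
relative to the real part itself. The polynomial factors are worst-case bounds that we
have not optimized, and we report no numerical experiments. Finally,
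Theorem~\ref{thm:even} leaves $\mathcal A$ unchanged but does not preserve evenness.
We do not know whether a bound like \eqref{goal} can be achieved for the even pencil.

\end{document}
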